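\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Model Based Bootstrap without Limit Theory:\\ Convex Models and Multivariate Interval Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a finite sample theorem on the model based bootstrap for maximum likelihood in a general convex model. It uses no limit distribution and no local rate of convergence. Suppose that the bootstrap samples are drawn from a pilot estimate with relative error $\eps\ge n^{-1/2}$, and let $D$ be the effective dimension of the model, a Rademacher complexity. If $\eps\le1/16$ and $\eps D\log(1/\eps)\to0$, the true and bootstrap estimation errors can be coupled to within $o_P(n^{-1/2})$ in $L_1$, and the likelihood ratio statistics of any linear hypothesis to within $o_P(1)$. Over all convex models this condition is sharp up to the logarithm. We apply the theorem to mixed case interval censoring in any dimension, assuming boundedly many visits, regular visit time densities, and a sufficiently smooth event time density that is bounded away from zero. Bootstrap likelihood ratio intervals, with a vanishing allowance in the critical value, are then asymptotically valid at every point. The bootstrap distribution of the nonparametric maximum likelihood estimator is consistent outside a set of points whose measure tends to zero.
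\end{abstract}

\section{Introduction}
A follow-up study rarely records the moment at which an infection or a complication begins. Each subject is seen at a few visits, and the data locate the event time $X$ between two of them. When the number of visits varies between subjects, one speaks of {\it mixed case} interval censoring. When $d$ events are monitored, $X$ is a vector and the data locate it in a rectangle. The standard estimator of the distribution $F$ of $X$ is the nonparametric maximum likelihood estimator (NPMLE) $\tilde F_n$, and we are interested in measuring its uncertainty.

For one event and one visit, the {\it current status} model, $n^{1/3}\{\tilde F_n(t_0)-F(t_0)\}$ has a Chernoff limit (Groeneboom and Wellner, 1992) and the likelihood ratio statistic has a pivotal limit (Banerjee and Wellner, 2001). Groeneboom (1996) treated two visits that stay a fixed distance apart. For visits that can be arbitrarily close, Groeneboom (2025) describes the limit as open. For multivariate current status data, Gao and Wellner (2013) found a global rate, and Groeneboom (2013) posed even the local rate of the NPMLE as an open problem. Other approaches to intervals for $F(t_0)$ when $d=1$ use a pseudolikelihood (Sen and Banerjee, 2007), binomial bounds for current status data (Kim, Fay and Proschan, 2021), or a fiducial distribution (Cui, Hannig and Kosorok, 2024).

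Sen and Xu (2013) proposed a {\it model based} bootstrap: keep the visit times, and regenerate the responses from a smooth estimate $\check F_n$. The method can be run when nothing is known about the limit of $\tilde F_n$, but their justification needs that limit. They prove consistency for current status data, obtain it for two visits under Groeneboom's working hypothesis, and give simulations for the mixed case. The related results of Kosorok (2008), Sen, Banerjee and Woodroofe (2010), Cattaneo, Jansson and Nagasawa (2023) and Tran, Ye, Ding and Han (2026) also proceed by showing that a statistic and its bootstrap version have the same known limit.

In this paper we show that the limit can be dispensed with. We compare the two distributions directly, at a fixed sample size, and the only structure that we use is convexity of the model. If the pilot has relative error $\eps$, then $\check F_n+(1-4\eps)(\tilde F_n-F)$ belongs to the model. We construct a coupling under which this shifted copy of the estimator nearly maximizes the bootstrap likelihood.

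Section~\ref{sec:convex} states the general theorem and shows by an example that its condition cannot be improved by more than a logarithm. Section~\ref{sec:ic} treats mixed case interval censoring in $d$ dimensions and constructs a suitable pilot. We know of no earlier published justification of a bootstrap for the NPMLE or its likelihood ratio when $d\ge2$. Section~\ref{sec:mix} gives a short second application, to Gaussian mixtures. The proofs are in the Appendix.

This generality has a price. The pilot must estimate the density of $F$ accurately, so we assume more smoothness than Sen and Xu need for current status data, and we make no claim for their particular kernel pilot. Also, our likelihood ratio result holds at every $t_0$, whereas our consistency result for the distribution of $\tilde F_n(t_0)$ holds in measure over $t_0$.

Several ingredients are borrowed. Averaging a density with the true one goes back to Birg\'e and Massart (1993) and van de Geer (1993), and the offset form of the Rademacher complexity is from Liang, Rakhlin and Sridharan (2015). Chatterjee (2014) studied convex least squares through the maximal value of its criterion. Beran (1997) linked bootstrap consistency to local equivariance, and bootstrap failure to superefficiency. Our theorem and our example are nonparametric instances of these two links.

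\section{Convex models}\label{sec:convex}

\subsection{A finite sample condition for the validity of the bootstrap}
Let $\G$ be a convex subset of a real vector space. Under $G\in\G$ the observations $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density $p_{i,G}$ with respect to a measure $\mu_i$. We assume that $G\mapsto p_{i,G}(y)$ is affine for every $i$ and $y$. Dependence on $i$ allows us to condition on visit times or other covariates.

The true parameter is $F$, and $\tilde F_n$ is any maximizer over $\G$ of $\ell(G)=\sum_i\log p_{i,G}(Y_i)$. It need not be unique. We assume that maximizers exist, and that the suprema and the selected maximizers and near maximizers below are measurable. For a linear map $\theta$ put
$$\Lambda(v)=2\Big\{\sup_{G\in\G}\ell(G)-\sup_{G\in\G:\ \theta(G)=v}\ell(G)\Big\}.$$
A star marks the same quantities computed from a second sample.

Extend $G\mapsto p_{i,G}$ linearly to the span of the differences of parameters. For $\phi$ in this span and $G\in\G$, define
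$$\|\phi\|_n=\frac1n\sum_i\int|p_{i,\phi}|\,d\mu_i,\qquad H_F^2(G)=\sum_i\int\big(\sqrt{p_{i,G}}-\sqrt{p_{i,F}}\big)^2d\mu_i .$$
Let $g_{i,G}=\log\{(p_{i,G}+p_{i,F})/(2p_{i,F})\}$, and let $\sigma_i$ be independent random signs. The {\it effective dimension} $D$ is defined by
\begin{equation}\label{eq:D}
\R_F(c)=E_F\sup_{G\in\G}\Big\{\Big|\sum_i\sigma_ig_{i,G}(Y_i)\Big|-cH_F^2(G)\Big\},\qquad D=\R_F(1/400).
\end{equation}
By Proposition~\ref{prop:design} below, $D$ is at most of order $n\delta_n^2$, where $\delta_n$ is the Hellinger rate given by the usual entropy calculation.

We say that $F'$ is {\it $\eps$-close} to $F$ if both $F+(F'-F)/\eps$ and $F-(F'-F)/\eps$ lie in $\G$. This implies $|p_{i,F'}-p_{i,F}|\le\eps p_{i,F}$. When $\G$ consists of all probability measures on a space, it means that $|dF'/dF-1|\le\eps$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that $n^{-1/2}\le\eps\le1/16$, that $\gamma:=\eps D\log(1/\eps)\le1$, and that $F'$ is $\eps$-close to $F$. Then a sample $(Y_i)$ from $F$ and a sample $(Y_i^*)$ from $F'$ can be defined on one probability space so that:
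\begin{itemize}
\item[(i)] the point $\tilde F_n^+=F'+(1-4\eps)(\tilde F_n-F)$ lies in $\G$, and
$$E\{\ell^*(\tilde F_n^*)-\ell^*(\tilde F_n^+)\}\le C\gamma;$$
\item[(ii)] for every linear map $\theta$,
$$E\big|\Lambda^*(\theta(F'))-\Lambda(\theta(F))\big|\le C\sqrt\gamma;$$
\item[(iii)] the two estimation errors satisfy
$$\sqrt n\,E\big\|(\tilde F_n^*-F')-(\tilde F_n-F)\big\|_n\le C\sqrt\gamma .$$
\end{itemize}
\end{theorem}

The accuracy in (iii) is finer than $n^{-1/2}$, even when each of the two errors is of order $n^{-1/3}$.

The bounds are uniform over $F'$, so we may take $F'$ to be a pilot $\check F_n\in\G$ computed from the same data. In the next result, starred quantiles refer to sampling from $\check F_n$, given the data.

\begin{cor}\label{cor:ci}
Let $\eps$ and $\gamma$ be as in Theorem~\ref{thm:main}, let $\pi$ be the probability that $\check F_n$ is not $\eps$-close to $F$, and let $0<\alpha<1$ and $\eta>0$.
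\begin{itemize}
\item[(a)] If $c^*$ is the $1-\alpha$ quantile of $\Lambda^*(\theta(\check F_n))$, then
\begin{align*}
P\{\Lambda(\theta(F))\le c^*+\eta\}&\ge1-\alpha-\pi-C\sqrt\gamma/\eta,\\
P\{\Lambda(\theta(F))\le c^*-\eta\}&\le1-\alpha+\pi+C\sqrt\gamma/\eta .
\end{align*}
\item[(b)] Let $S$ be any seminorm, and let $s^*$ be the $1-\alpha$ quantile of
$\sup\{S(G-\check F_n):\ell^*(G)\ge\ell^*(\tilde F_n^*)-\eta\}$. Then
$$P\{(1-4\eps)S(\tilde F_n-F)\le s^*\}\ge1-\alpha-\pi-C\gamma/\eta.$$
\end{itemize}
\end{cor}

By (a), $\{v:\Lambda(v)\le c^*+\eta\}$ is a confidence set for $\theta(F)$, and the bootstrap finds the right critical value up to the allowance $\eta$. The allowance is there because the distribution of $\Lambda$ may have atoms. The sets in (b) may be conservative.

\subsection{Inconsistency when $\eps D$ does not tend to zero}
\begin{prop}\label{prop:sharp}
Let $D_n\to\infty$ with $D_n\le\sqrt n/2$. There are convex models with $D\le CD_n$, parameters $F$ and $F'$ with $F'$ being $(1/D_n)$-close to $F$, and linear functionals with $|\theta(\phi)|\le\|\phi\|_n$, such that $\sqrt n\,\theta(\tilde F_n-F)$ under $F$ and $\sqrt n\,\theta(\tilde F_n^*-F')$ under $F'$ have different limit distributions.
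\end{prop}

Thus no coupling makes the left side of (iii) tend to zero, although $\eps D$ is bounded. When $D_n$ is of order $\sqrt n$, this happens with a pilot of parametric accuracy. Particular models may of course tolerate less accurate pilots.

\subsection{Random designs}
Now let $(W_i,Y_i)$ be independent and identically distributed. Given $W_i=w$, let $Y_i$ have density $p_G(w,\cdot)$ with respect to $\mu_w$. The bootstrap keeps the $W_i$ fixed, so $D$ is a function of them. Put $\mu(dw,dy)=\mu_w(dy)P(dw)$ and $\|\phi\|=\int|p_\phi|\,d\mu$.

Let $N(u)$ be the least number of brackets $[l,l']$ with $\int(\sqrt{l'}-\sqrt l)^2d\mu\le u^2$ that cover the functions $\bar p_G=(p_G+p_F)/2$, $G\in\G$. Let $\mathcal J(\delta)=\int_0^\delta\{1+\log N(u)\}^{1/2}du$.

\begin{prop}\label{prop:design}
Suppose that $0<\delta_n\le1$ and $\mathcal J(\delta_n)\le\sqrt n\,\delta_n^2$. There is a function $\bar D\ge D$ of $W_1,\dots,W_n$ with $E\bar D\le Cn\delta_n^2$ such that, given the $W_i$, Theorem~\ref{thm:main} holds with $\bar D$ in place of $D$ and $\|\cdot\|$ in place of $\|\cdot\|_n$.
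\end{prop}

\section{Mixed case interval censoring in $d$ dimensions}\label{sec:ic}

\subsection{Consistency of the bootstrap}
Scale time so that all visits take place in $(0,1)$, and record an event that has not occurred before time $1$ as $X_j=1$. Then $\G$ is the set of all distributions on $(0,1]^d$. We use the same letter for a distribution and its distribution function.

A subject has $k$ visits, at times $S_1,\dots,S_k$ listed in any order. Visit $r$ examines the events in a nonempty set $I_r\subset\{1,\dots,d\}$ and reveals $\mathbf 1_{X_j\le S_r}$ for $j\in I_r$. We call $(k,I_1,\dots,I_k)$ the {\it pattern}. The pattern and the times form the design variable $W$, which is independent of $X$. The visits cut $(0,1]^d$ into rectangles, and $Y$ is the rectangle that contains $X$. Thus $\mu_w$ is counting measure on these rectangles and $p_G(w,y)=G(y)$. We assume the following.
\begin{itemize}
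\item[(A1)] There are constants $K$ and $\kappa\le d$ with $k\le K$ and $|I_r|\le\kappa$. Given the pattern, $(S_1,\dots,S_k)$ has a bounded density.
\item[(A2)] Some pattern of positive probability has $j\in I_j$ for $j=1,\dots,d$. Given this pattern, the density of $(S_1,\dots,S_d)$ is bounded away from zero on $(0,1)^d$.
\item[(A3)] $F$ dominates a positive multiple of Lebesgue measure on $(0,1)^d$.
\end{itemize}
Visits may be arbitrarily close to each other, and their density need not be continuous. Univariate mixed case data and multivariate current status data have $\kappa=1$. A study that examines every event at every visit has $\kappa=d$.

The bootstrap draws $X_i^*$ from $\check F_n$ and censors it with the visits of subject $i$. For a real linear functional $\theta$, let $\Psi_\theta$ be the distribution function of $\sqrt n\,\theta(\tilde F_n-F)$ given the visits. Let $\Psi_\theta^*$ be that of $\sqrt n\,\theta(\tilde F_n^*-\check F_n)$ given the data, where $\tilde F_n^*$ is selected by the same rule as $\tilde F_n$. A subscript $t$ stands for the functional $\theta(G)=G(t)$.

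\begin{theorem}\label{thm:ic}
Assume (A1)--(A3). Suppose that, for some $a$ with $\kappa/(2\kappa+1)<a\le1/2$,
\begin{equation}\label{eq:pilot}
P(\check F_n\mbox{ is $n^{-a}$-close to }F)\to1 .
\end{equation}
\begin{itemize}
\item[(a)] Regard $\sqrt n(\tilde F_n-F)$ and $\sqrt n(\tilde F_n^*-\check F_n)$ as elements of $L_1((0,1)^d)$. The $1$-Wasserstein distance between the law of the first given the visits and the law of the second given the data tends to zero in probability.
\item[(b)] Let $c_t^*$ be the bootstrap $1-\alpha$ quantile of $\Lambda_t^*(\check F_n(t))$, and let $\eta_n=1/\log n$. Uniformly over all $t\in(0,1]^d$,
\begin{align*}
P\{\Lambda_t(F(t))\le c_t^*+\eta_n\}&\ge1-\alpha-o(1),\\
P\{\Lambda_t(F(t))\le c_t^*-\eta_n\}&\le1-\alpha+o(1).
\end{align*}
\item[(c)] In probability, $\int_{(0,1)^d}\sup_x|\Psi_t^*(x)-\Psi_t(x)|\,dt\to0$. If $\mathrm{CI}_t$ is the interval for $F(t)$ formed from the $\alpha/2$ and $1-\alpha/2$ quantiles of $\Psi_t^*$, then
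$$\int_{(0,1)^d}\big|P\{F(t)\in \mathrm{CI}_t\}-(1-\alpha)\big|\,dt\to0 .$$
\item[(d)] If $\theta(G)=\int\chi\,dG$ for a nonconstant $\chi\in C^d([0,1]^d)$, then $\sup_x|\Psi_\theta^*(x)-\Psi_\theta(x)|\to0$ in probability.
\end{itemize}
\end{theorem}

The distances in (c) and (d) do not change under rescaling, so the factor $\sqrt n$ is immaterial there and the true rate need not be known. Under the same assumptions, Corollary~\ref{cor:ci}(b) with the supremum norm and $\eta=\eta_n$ gives a band $\tilde F_n\pm(1+\eta_n)s^*$ whose simultaneous coverage is at least $1-\alpha-o(1)$.

\subsection{Choice of the pilot}
A discrete pilot cannot satisfy \eqref{eq:pilot}. This agrees with the inconsistency of bootstrapping from the NPMLE found by Sen and Xu. We now construct a pilot that does satisfy it.

For $I\subset\{1,\dots,d\}$, let $F_I$ be the distribution function of $(X_j)_{j\in I}$ on the open cube $(0,1)^I$, with $F_\emptyset=1$. Suppose that each $F_I$ is in the H\"older class of order $s>d$, and write $\partial_J=\prod_{j\in J}\partial_j$. By inclusion and exclusion, the part of $F$ on the face $\{x:x_j<1\mbox{ exactly when }j\in J\}$ has density
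\begin{equation}\label{eq:face}
f_J(x_J)=\sum_{I\supset J}(-1)^{|I\setminus J|}\,\partial_JF_I(x_J,1-).
\end{equation}

Among the subjects with the pattern in (A2), the observed variable $\prod_{j\in I}\mathbf 1_{X_j\le S_j}$ has regression function $F_I$ on $(S_j)_{j\in I}$. Cut $(0,1)^I$ into cubes of side $1/m$, where $m=\lceil(n/\log n)^{1/(2s+d)}\rceil$. On each cube fit a polynomial of degree $\lceil s\rceil-1$ by least squares. To obtain $\check F_n$, insert these fits in \eqref{eq:face} for the faces that carry mass, take positive parts, and normalize. If any step is undefined, use the uniform distribution.

\begin{prop}\label{prop:pilot}
Assume (A1)--(A3). Suppose that each $F_I$ is H\"older of order $s>(3\kappa+1)d$, and that each $f_J$ is either bounded away from zero or known to vanish. Then this pilot satisfies \eqref{eq:pilot} for some admissible $a$.
\end{prop}

For $d=1$ the density must be H\"older of order greater than $3$. The assumptions hold in the mixed case simulations of Sen and Xu, where $X$ is exponential and the visits are uniform on a bounded interval.

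\section{Gaussian mixtures}\label{sec:mix}
When $D$ is very small, a pilot of logarithmic accuracy is enough. Let $\G$ be the set of distributions on $[-1,1]$, and let $p_G$ be the density of $X+Z$, where $X\sim G$ and $Z\sim N(0,1)$ are independent. Then $\tilde F_n$ is the Kiefer--Wolfowitz estimator over $\G$.

\begin{prop}\label{prop:mix}
Suppose that $F$ has a positive density in $C^4([-1,1])$. There are a pilot and numbers $\eps_n\to0$ with $\eps_n\ge n^{-1/2}$ such that the pilot is $\eps_n$-close to $F$ with probability tending to one, and $\eps_nD\log(1/\eps_n)\to0$. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:ci} apply with $\gamma\to0$ and $\pi\to0$.
\end{prop}

\section{Appendix: Proofs}
We write $\lesssim$ for an inequality up to a constant. The constants are absolute, except in the proofs for Sections~\ref{sec:ic} and~\ref{sec:mix}, where they may depend on the model but not on $n$.

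We use the contraction inequality in the following form (Meir and Zhang, 2003, Lemma 5). If $|u_i(z)-u_i(z')|\le|v_i(z)-v_i(z')|$ for all $i,z,z'$, then for any function $r$,
\begin{equation}\label{eq:contr}
E\sup_z\Big\{\sum_i\sigma_iu_i(z)+r(z)\Big\}\le E\sup_z\Big\{\sum_i\sigma_iv_i(z)+r(z)\Big\}.
\end{equation}
Each supremum to which we apply it includes the value zero. An absolute value around the sum can therefore be removed at the cost of a factor $2$.

\subsection{Proof of Theorem~\ref{thm:main}}
We first show that the model is no more complex at $F'$ than at $F$, up to constants.

\begin{lemma}\label{lem:base}
For $G\in\G$, the point $G^\circ=F+(G-F')/2$ lies in $\G$ and $H_F(G^\circ)\le H_{F'}(G)$. Moreover $\R_{F'}(8c)\le16\R_F(c)$ for all $c>0$.
\end{lemma}

\begin{proof}
The point $F''=2F-F'$ lies in $\G$, and $G^\circ=(G+F'')/2$. Dropping the index $i$, we have $p_{G^\circ}-p_F=(p_G-p_{F'})/2$ and $p_{G^\circ}+p_F\ge(p_G+p_{F'})/2$. Hence
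$$\big(\sqrt{p_{G^\circ}}-\sqrt{p_F}\big)^2\le\frac{(p_G-p_{F'})^2}{2(p_G+p_{F'})}\le\big(\sqrt{p_G}-\sqrt{p_{F'}}\big)^2,$$
which gives the first claim.

Put $\omega=p_{F'}/p_F$, $q'=p_G/p_{F'}$ and $q^\circ=p_{G^\circ}/p_F=1+\omega(q'-1)/2$. Since $|\omega-1|\le1/16$,
$$0\le\frac{d\log(1+q')}{d\log(1+q^\circ)}=\frac{4/\omega-1+q'}{1+q'}\le4 .$$
So \eqref{eq:contr} and the first claim give
\begin{equation}\label{eq:b1}
\R_{F'}(8c)\le8\,E_{F'}\sup_G\Big\{\sum_i\sigma_ig_{i,G}(Y_i)-2cH_F^2(G)\Big\},
\end{equation}
where $g_{i,G}$ is defined relative to $F$.

It remains to change the sampling distribution. For $B\subset\{1,\dots,n\}$ let
$$\Phi(B)=E_{F'}\sup_G\Big\{\sum_{i\in B}\sigma_ig_{i,G}(Y_i)-cH_F^2(G)\Big\}.$$
Choose $B$ uniformly at random. Drawing $Y_i$ from $F'$ for $i\in B$, and from $F''$ otherwise, produces a sample from $F$. Jensen's inequality for the signs outside $B$ therefore gives $E\Phi(B)\le\R_F(c)$. The expectation in \eqref{eq:b1} is at most $E\Phi(B)+E\Phi(B^c)\le2\R_F(c)$.
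\end{proof}

Let $F_1$ be either $F$ or $F'$. In both cases $\R_{F_1}(1/50)\le16D$. For a sample from $F_1$, write $q_{i,G}=p_{i,G}/p_{i,F_1}$, $H=H_{F_1}$ and $L_1(G)=\sum_i\log q_{i,G}(Y_i)$. Call functions $\psi_i(y,q)$, $q\ge0$, {\it $b$-regular} if $\psi_i(y,1)=0$ and they are $b$-Lipschitz in $\log(1+q)$. Put
$$Z_\psi(G)=\sum_i\Big\{\psi_i(Y_i,q_{i,G}(Y_i))-\int\psi_i(y,q_{i,G}(y))\,p_{i,F_1}(y)\,d\mu_i(y)\Big\}.$$

\begin{lemma}\label{lem:rate}
Let $\hat G$ be any estimator with $L_1(\hat G)\ge0$. Then $EL_1(\hat G)+EH^2(\hat G)\lesssim D$, and $E|Z_\psi(\hat G)|\lesssim bD$ for every $b$-regular $\psi$.
\end{lemma}

\begin{proof}
Symmetrization and \eqref{eq:contr} give
\begin{equation}\label{eq:Z}
E\sup_G\big\{|Z_\psi(G)|-bH^2(G)/25\big\}\le4b\,\R_{F_1}(1/50)\lesssim bD .
\end{equation}
Take $\psi=g$, where $g(q)=\log\{(1+q)/2\}$. Concavity gives $g(q)\ge\frac12\log q$. With $\bar p=(p_G+p_{F_1})/2$, the inequality $\log x\le2(\sqrt x-1)$ gives
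$$\int g(q_G)\,p_{F_1}\le-\int\big(\sqrt{\bar p}-\sqrt{p_{F_1}}\big)^2 .$$
Also $\sqrt{\bar p}+\sqrt{p_{F_1}}\le(1+2^{-1/2})(\sqrt{p_G}+\sqrt{p_{F_1}})$, so
\begin{equation}\label{eq:twelve}
\big(\sqrt{\bar p}-\sqrt{p_{F_1}}\big)^2\ge\tfrac1{12}\big(\sqrt{p_G}-\sqrt{p_{F_1}}\big)^2 .
\end{equation}
Thus $L_1(G)/2+H^2(G)/12\le Z_g(G)$ for all $G$. Subtract $H^2(G)/25$, put $G=\hat G$ and use \eqref{eq:Z}. This proves the first claim, and the second follows from the first and \eqref{eq:Z}.
\end{proof}

We now construct the coupling. Let $(F_1,F_2)$ be $(F,F')$ or $(F',F)$. Put $\tau=4\eps$ and $R=F_1+(F_2-F_1)/\tau$. In both cases $R=F+x(F'-F)$ with $|x|\le1/\eps$, so $R\in\G$. In both cases also
$$F_2=(1-\tau)F_1+\tau R,\qquad\tfrac12p_{i,F_1}\le p_{i,R}\le\tfrac32p_{i,F_1}.$$
Take a sample $(Y_i)$ from $F_1$, a sample $(U_i)$ from $R$, and Bernoulli$(\tau)$ variables $B_i$, all independent. Set $Y_i^*=U_i$ if $B_i=1$, and $Y_i^*=Y_i$ otherwise. Then $(Y_i^*)$ is a sample from $F_2$. Let $L_2(G)=\ell^*(G)-\ell^*(F_2)$, and for $G\in\G$ put
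$$G^+=(1-\tau)G+\tau R=F_2+(1-\tau)(G-F_1)\in\G .$$
The next lemma is the main step. Although about $\tau n$ observations have been replaced, the expected loss of likelihood is only of order $\tau D$, up to a logarithm.

\begin{lemma}\label{lem:transfer}
Let $\hat G$ be a function of $(Y_i)$ with $L_1(\hat G)\ge0$. Then
$$L_2(\hat G^+)\ge L_1(\hat G)+M-A,$$
where $EM=0$, $E|M|\lesssim\sqrt\gamma$, $A\ge0$ and $EA\lesssim\gamma$.
\end{lemma}

\begin{proof}
Put $q_i=q_{i,\hat G}$, $w_i=\tau p_{i,R}/p_{i,F_2}$ and $\lambda_i=1-w_i$. Then $\tau/2\le w_i\le3\tau/2$ and
\begin{equation}\label{eq:ident}
p_{i,\hat G^+}/p_{i,F_2}=\lambda_iq_i+w_i,\qquad\tau\lambda_ip_{i,R}=(1-\tau)w_ip_{i,F_1}.
\end{equation}
Let $m(q)=\log\max(q,1/4)$ and $m_i=m(q_i)$. The function $m$ is $5$-regular, and
$$\log q\le m(q)\le q-1,\qquad m(q)^2\le16(\sqrt q-1)^2 .$$
By concavity $\log(\lambda_iq_i+w_i)\ge\lambda_i\log q_i$. We use this when $q_i\ge1/4$, and the lower bound $\log w_i$ otherwise, to obtain
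\begin{equation}\label{eq:low}
\log(\lambda_iq_i+w_i)\ge\lambda_im_i-4\log(2/\tau)(\sqrt{q_i}-1)^2 .
\end{equation}

If $B_i=0$, observation $i$ contributes at least $-(w_i\log q_i)(Y_i)\ge-(w_im_i)(Y_i)$ to $L_2(\hat G^+)-L_1(\hat G)$. If $B_i=1$, we use \eqref{eq:low} at $U_i$ and $-\log q_i\ge-m_i$ at $Y_i$. Therefore
$$L_2(\hat G^+)-L_1(\hat G)\ge\sum_i\xi_i-A_1,$$
where
\begin{align*}
\xi_i&=B_i\{(\lambda_im_i)(U_i)-(\lambda_im_i)(Y_i)\}-(w_im_i)(Y_i),\\
A_1&=4\log(2/\tau)\sum_iB_i\big(\sqrt{q_i(U_i)}-1\big)^2 .
\end{align*}
The pairs $(B_i,U_i)$ are independent of $\hat G$. So $EA_1\le6\tau\log(2/\tau)EH^2(\hat G)\lesssim\gamma$.

Condition on $\mathbf Y=(Y_i)$. By the second identity in \eqref{eq:ident}, and since $\tau\lambda_i+w_i=\tau+(1-\tau)w_i$,
$$\sum_iE(\xi_i\mid\mathbf Y)=-(1-\tau)Z_{wm}(\hat G)-\tau Z_m(\hat G)-\tau\sum_i\int m_ip_{i,F_1}\,d\mu_i .$$
The integrals are nonpositive because $m(q)\le q-1$. Hence this sum is at least $-A_2$, where $A_2=|Z_{wm}(\hat G)|+\tau|Z_m(\hat G)|$. The functions $w_i(y)m(q)$ are $8\tau$-regular, so Lemma~\ref{lem:rate} gives $EA_2\lesssim\tau D$.

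Put $A=A_1+A_2$ and $M=\sum_i\{\xi_i-E(\xi_i\mid\mathbf Y)\}$. Then $M=M_1-M_2$, where $M_1$ is the conditionally centered sum of the $B_i(\lambda_im_i)(U_i)$, and $M_2=\sum_i(B_i-\tau)(\lambda_im_i)(Y_i)$. We have $E(M_1^2\mid\mathbf Y)\le24\tau H^2(\hat G)$.

For $M_2$, bound the terms with $|m_i(Y_i)|\le1$ in $L_2$ and the others in $L_1$. With $T=\sum_i\min(m_i^2,|m_i|)(Y_i)$ this gives
$$E(|M_2|\mid\mathbf Y)\le\sqrt{\tau T}+2\tau T .$$
The function $\psi=\min(m^2,|m|)$ is $10$-regular and $T\le Z_\psi(\hat G)+16H^2(\hat G)$, so $ET\lesssim D$. Thus $E|M|\lesssim\sqrt{\tau D}+\tau D\lesssim\sqrt\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(ii) For $j=1,2$ let $V_j=\sup\{L_j(G):\theta(G)=\theta(F_j)\}$. These variables are nonnegative, and integrable by Lemma~\ref{lem:rate}. Given $\eta>0$, choose $\hat G$ with $\theta(\hat G)=\theta(F_1)$ and $L_1(\hat G)\ge\max(0,V_1-\eta)$. By linearity $\theta(\hat G^+)=\theta(F_2)$. Lemma~\ref{lem:transfer} gives
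\begin{equation}\label{eq:V}
0\le V_2-L_2(\hat G^+)\le V_2-V_1+\eta-M+A .
\end{equation}
Taking expectations and letting $\eta\downarrow0$ yields $EV_1-EV_2\lesssim\gamma$.

These two expectations do not depend on the coupling. We may therefore exchange $F_1$ and $F_2$, and conclude that $|EV_2-EV_1|\lesssim\gamma$.

From now on use the coupling with $(F_1,F_2)=(F,F')$, which does not depend on $\theta$. The right side of \eqref{eq:V} is nonnegative and has mean at most $C\gamma+\eta$. It follows that $E|V_2-V_1|\lesssim\sqrt\gamma$. Apply this to $\theta$ and to the zero map, and subtract, to obtain (ii).

(i) Take $\theta=0$, $\hat G=\tilde F_n$ and $\eta=0$ in \eqref{eq:V}. The middle term is then $\Gamma=\ell^*(\tilde F_n^*)-\ell^*(\tilde F_n^+)$, so $E\Gamma\lesssim\gamma$.

(iii) In this part $q_{i,G}$ and $H$ are defined relative to $F'$. Let $a_i$ and $b_i$ be the values of $q_{i,G}(Y_i^*)$ at $G=\tilde F_n^*$ and $G=\tilde F_n^+$. Both are positive. The midpoint of these two parameters has no larger likelihood than $\tilde F_n^*$, so
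$$\sum_i\Big(\frac{a_i-b_i}{a_i+b_i}\Big)^2\le\sum_i\log\frac{(a_i+b_i)^2}{4a_ib_i}\le\Gamma .$$
The function $\zeta(q)=q/(1+q)-1/2$ is $1$-regular, and $|\zeta(a)-\zeta(b)|\le|a-b|/(a+b)$. Hence
\begin{equation}\label{eq:in}
\sum_i|\zeta(a_i)-\zeta(b_i)|\le\sqrt{n\Gamma}.
\end{equation}

Write $\Delta_i=|\zeta(q_{i,G})-\zeta(q_{i,G'})|$. Symmetrize, remove the absolute value by \eqref{eq:contr}, separate $G$ from $G'$, and apply \eqref{eq:contr} again. This gives
\begin{equation}\label{eq:out}
E\sup_{G,G'}\Big[\sum_i\Big\{\int\Delta_ip_{i,F'}\,d\mu_i-\Delta_i(Y_i^*)\Big\}-\frac{H^2(G)+H^2(G')}{25}\Big]\le4\R_{F'}(1/50)\lesssim D .
\end{equation}
For $a,b\ge0$, considering the cases $\max(a,b)\le4$ and $\max(a,b)>4$ shows that
$$|a-b|\le25|\zeta(a)-\zeta(b)|+4(\sqrt a-1)^2+4(\sqrt b-1)^2 .$$
Therefore
$$n\|G-G'\|_n\le25\sum_i\int\Delta_ip_{i,F'}\,d\mu_i+4H^2(G)+4H^2(G'),$$
where the last two terms also account for the sets on which $p_{i,F'}=0$.

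Take $G=\tilde F_n^*$ and $G'=\tilde F_n^+$. Joint convexity of the squared Hellinger distance gives $H_{F'}^2(\tilde F_n^+)\le H_F^2(\tilde F_n)$. By \eqref{eq:in}, \eqref{eq:out}, part (i) and Lemma~\ref{lem:rate},
$$nE\|\tilde F_n^*-\tilde F_n^+\|_n\lesssim\sqrt{n\gamma}+D .$$
Here $D\le\gamma\sqrt n\le\sqrt{n\gamma}$, because $\eps\ge n^{-1/2}$. Finally, $(\tilde F_n^+-F')-(\tilde F_n-F)=-\tau(\tilde F_n-F)$, and
$$\tau nE\|\tilde F_n-F\|_n\le2\tau\sqrt n\,EH_F(\tilde F_n)\lesssim\tau\sqrt{nD}\lesssim\sqrt{n\gamma}.$$
This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
If a variable $T$ has distribution function $\Psi$, then for $0\le x\le1$,
\begin{equation}\label{eq:pit}
P\{\Psi(T)\le x\}\le x,\qquad P\{\Psi(T-)\ge x\}\le1-x .
\end{equation}
Take $T=\Lambda(\theta(F))$ and $r=2C\sqrt\gamma/\eta$. Whenever $\check F_n$ is $\eps$-close to $F$, Theorem~\ref{thm:main}(ii) and Markov's inequality at level $\eta/2$ give $\Psi(c^*+\eta)\ge1-\alpha-r$ and $\Psi(c^*-\eta)\le1-\alpha+r$. On that event, $T>c^*+\eta$ implies $\Psi(T-)\ge1-\alpha-r$, and $T\le c^*-\eta$ implies $\Psi(T)\le1-\alpha+r$. Now \eqref{eq:pit} gives (a).

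For (b), take $T=(1-4\eps)S(\tilde F_n-F)$, which equals $S(\tilde F_n^+-F')$ in the coupling. By Theorem~\ref{thm:main}(i), $\tilde F_n^+$ enters the supremum with probability at least $1-C\gamma/\eta$. So $\Psi(s^*)\ge1-\alpha-C\gamma/\eta$ whenever $\check F_n$ is $\eps$-close to $F$, and we conclude as before.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:sharp} and~\ref{prop:design}}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Each observation is a triple $(j,\xi,\zeta)\in\{1,\dots,n^3\}\times\{-1,1\}^2$. Its density with respect to the uniform distribution is $1+u_j\xi+x\zeta/\sqrt n$, and
$$\G=\{(u,x):n|u_j|+|x|\le D_n\mbox{ for all }j\}.$$
Let $F=(0,0)$, $F'=(0,1)$ and $\theta(u,x)=x/\sqrt n$. Then $F'$ is $(1/D_n)$-close to $F$. Since $\theta$ is the mean of $\zeta$, we have $|\theta(\phi)|\le\|\phi\|_n$ and $H_F^2(u,x)\ge x^2/4$. The function $\log(1+q)$ is $1$-Lipschitz, so \eqref{eq:contr} gives
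$$D\le2E\sup_{(u,x)}\Big\{\sum_i\sigma_i\big(u_{j_i}\xi_i+x\zeta_i/\sqrt n\big)-x^2/1600\Big\}\le2(D_n+400).$$

With probability tending to one the $j_i$ are distinct. For a given $x$, the likelihood is then maximized by $u_{j_i}=\xi_i(D_n-|x|)/n$. The profile log-likelihood
$$\sum_i\log\{1+(D_n-|x|)/n+x\zeta_i/\sqrt n\}$$
is concave in $x$. After subtracting its value at zero, it equals $xZ_n-|x|-x^2/2+o_P(1)$ uniformly on compact sets, where $Z_n=n^{-1/2}\sum_i\zeta_i$. By concavity its maximizer is $\mathrm{sign}(Z_n)(|Z_n|-1)_++o_P(1)$.

Now $Z_n$ tends to $N(0,1)$ under $F$ and to $N(1,1)$ under $F'$. The limit distribution of the error in $x$ therefore has its only atom at $0$ in the first case, and at $-1$ in the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
We use the following bracketing inequality for independent and identically distributed observations (Massart, 2007, Theorem 6.8 and Corollary 6.9). Put $\|f\|_B^2=2E(e^{|f|}-1-|f|)$. Suppose that all members of a class have $\|f\|_B\le\delta$, and that for each $u$ the class is covered by $e^{\mathcal H(u)}$ brackets of $\|\cdot\|_B$-size $u$. Then, with probability at least $1-2e^{-x}$, all the centered sums $\sum_i(f-Ef)$ are bounded in absolute value by a constant times
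\begin{equation}\label{eq:massart}
\sqrt n\int_0^\delta\sqrt{1+\mathcal H(u)}\,du+(1+\delta)\mathcal H(\delta)+\delta\sqrt{nx}+x .
\end{equation}

Let $h^2(G)=\int(\sqrt{p_G}-\sqrt{p_F})^2d\mu$. We apply \eqref{eq:massart} to three classes:
$$\sigma g_G(w,y),\qquad a_G(w)=\int\big(\sqrt{\bar p_G}-\sqrt{p_F}\big)^2d\mu_w,\qquad b_{G,G'}(w)=\int|p_G-p_{G'}|\,d\mu_w .$$
Give a member the size $\rho=h(G)$, or $\rho=\max\{h(G),h(G')\}$ in the third class. We claim that in each class $\|f\|_B\lesssim\rho$ and $\mathcal H(Cu)\le2\log N(u)$.

For the first class, use $e^x-1-x\le2(e^{x/2}-1)^2$ for $x\ge0$. Since $g_G\ge-\log2$, this gives $\|g_G\|_B^2\le8h^2(G)$. A bracket $[l,l']$ of size $u$ for $\bar p_G$ may be taken with $l\ge p_F/2$, and then $\|\log(l'/l)\|_B^2\le8u^2$.

The other two classes take values in $[0,2]$, where $\|\cdot\|_B$ is equivalent to the $L_2$ norm, and their $L_2$ norms are at most $4\rho$. For a bracket put $e^2(w)=\int(\sqrt{l'}-\sqrt l)^2d\mu_w$, so that $Ee^2\le u^2$. As $\bar p_G$ ranges over the bracket, $a_G$ varies by at most $3e$ and $b_{G,G'}$ by at most $4e$. This proves the claim.

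For $\delta\ge\delta_n$, concavity gives $\mathcal J(\delta)\le\sqrt n\,\delta\delta_n$, and so $1+\log N(\delta)\le n\delta_n^2$. Apply \eqref{eq:massart} to the members with $\rho\le\delta=2^k\delta_n$, with $x+k$ in place of $x$, for all $k\ge0$ with $\delta\le4$. Note that $k\le\delta/\delta_n\le n\delta\delta_n$. A union bound, Young's inequality and integration over $x$ then give, for each class and each fixed $c>0$,
\begin{equation}\label{eq:peel}
E\sup_f\Big\{\Big|\sum_i(f-Ef)\Big|-cn\rho^2\Big\}\le C(c)\,n\delta_n^2 .
\end{equation}

We have $H_F^2(G)\ge\sum_ia_G(W_i)$, and $Ea_G\ge h^2(G)/12$ by \eqref{eq:twelve}. So \eqref{eq:peel} for the second class gives $E\sup_G\{nh^2(G)-24H_F^2(G)\}\lesssim n\delta_n^2$. Combining this with \eqref{eq:peel} for the first and third classes yields $ED+EQ\lesssim n\delta_n^2$, where
$$Q=\sup_{G,G'}\big\{n\|G-G'\|-n\|G-G'\|_n-H_F^2(G)-H_F^2(G')\big\}\ge0 .$$

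Put $\bar D=D+Q$. Only part (iii) of the theorem needs a further argument. Apply the definition of $Q$ to $G=F+(\tilde F_n^*-F')/2$ and $G'=(F+\tilde F_n)/2$. By Lemmas~\ref{lem:base} and~\ref{lem:rate}, both lie in $\G$ and have conditional expected $H_F^2$ at most $CD$. Replacing $\|\cdot\|_n$ by $\|\cdot\|$ thus increases the left side of (iii) by at most $C\bar D/\sqrt n$. This is at most $C\eps\bar D$, which is within the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ic}}
\begin{lemma}\label{lem:entropy}
Under (A1) and (A3), $\log N(u)\lesssim u^{-v}$ for $0<u\le1$ and every $v>2\kappa/(\kappa+1)$.
\end{lemma}

\begin{proof}
For $1\le p<\infty$, the distribution functions on $[0,1]^r$ can be covered by $\exp\{C\eta^{-1}\log^{2(r-1)}(e/\eta)\}$ brackets of size $\eta\le1$ in $L_p$ of Lebesgue measure. See Gao (2013) for $r\ge2$, and van der Vaart and Wellner (1996, Theorem 2.7.5) for $r=1$.

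There are finitely many patterns, and each subject has at most $(K+1)^d$ rectangles. The mass $G(y)$ is an alternating sum of the values of $G$ at the corners of $y$. Each coordinate of a corner is $0$, $1$ or a visit time, and a corner with a zero coordinate contributes nothing. For any other corner, group together the coordinates that share a visit. The value of $G$ is then the joint distribution function of the maxima of the $X_j$ over the groups, evaluated at $r\le d$ distinct visit times. These times have a bounded density, and there are finitely many groupings. So the functions $p_G$ can be covered by $\exp\{C\eta^{-1}\log^{2d}(e/\eta)\}$ nonnegative brackets whose widths $b$ satisfy $\|b\|_{L_p(\mu)}\lesssim\eta$.

Next we control small rectangles. Let $z_j$ be the smallest gap between the points $0$, $1$ and the times of the visits that examine event $j$. By (A3), $F(y)\gtrsim\prod_jz_j$. Under Lebesgue measure on the visit times, $z_j^{-x}$ is integrable for $x<1$. Each visit time enters at most $\kappa$ of the $z_j$. The generalized H\"older inequality of Finner (1992) therefore gives
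$$\int\prod_jz_j^{-\beta'}\le\prod_j\Big(\int z_j^{-\kappa\beta'}\Big)^{1/\kappa}<\infty\qquad(0<\beta'<1/\kappa).$$
By (A1), $\int p_F^{-\beta'}d\mu<\infty$.

Let $0<\beta<\beta'$ and choose $p=(1+\beta)\beta'/(\beta'-\beta)$. By H\"older's inequality, the squared Hellinger size of the induced bracket for $\bar p_G$ is at most
$$\int\min(b,b^2/p_F)\,d\mu\le\int b^{1+\beta}p_F^{-\beta}\,d\mu\lesssim\eta^{1+\beta}.$$
Taking $\beta$ close enough to $1/\kappa$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
For $2\kappa/(\kappa+1)<v<2$, Lemma~\ref{lem:entropy} allows $\delta_n=Cn^{-1/(2+v)}$ in Proposition~\ref{prop:design}. Thus $E\bar D\lesssim n^{v/(2+v)}$, and this exponent can be taken arbitrarily close to $\kappa/(2\kappa+1)$. Put $\eps=n^{-a}$. For some $c>0$, with probability tending to one,
\begin{equation}\label{eq:good}
\eps\bar D\log(1/\eps)\le n^{-2c}.
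\end{equation}
We condition on visits that satisfy \eqref{eq:good}. Part (b) follows from Corollary~\ref{cor:ci}(a) on averaging over the visits.

For the pattern in (A2) and any $I$, the set $\{x:x_j\le S_j,\ j\in I\}$ is a union of the subject's rectangles. So the marginal distribution functions of a signed measure $\phi$ satisfy
\begin{equation}\label{eq:marg}
\int_{(0,1)^I}|\phi_I(t)|\,dt\lesssim\|\phi\| .
\end{equation}
By Proposition~\ref{prop:design}, for every $F'$ that is $\eps$-close to $F$,
\begin{equation}\label{eq:cpl}
\sqrt n\,E\|(\tilde F_n^*-F')-(\tilde F_n-F)\|\lesssim n^{-c}.
\end{equation}
Together with \eqref{eq:pilot}, this proves (a).

For (c) and (d) we need to know that $\Psi_\theta$ puts little mass on short intervals. This also follows from the coupling. Let $\nu$ be a signed measure of total mass zero with $|d\nu/dF|\le B$ and $\theta(\nu)=1$. For $0<u\le1/B$, the distribution $F_u=F+u\nu/\sqrt n$ is $\eps$-close to $F$. The total variation distance between the laws of the samples from $F$ and $F_u$ is at most $H_F(F_u)\le uB$.

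Let $T=\sqrt n\,\theta(\tilde F_n-F)$. Let $T_u$ and $T^*$ be the corresponding errors in the couplings with $F'=F_u$ and with $F'$ equal to the value of $\check F_n$. The statistic $T$, computed from the sample from $F_u$, equals $T_u+u$. Hence
$$\Psi_\theta(x+u/2)\le P(T_u\le x-u/2)+uB\le\Psi_\theta(x)+P(|T_u-T|>u/2)+uB .$$
With $\omega_\theta=\sup_x\{\Psi_\theta(x+u/2)-\Psi_\theta(x)\}$ we obtain
\begin{equation}\label{eq:kol}
\omega_\theta\le uB+\frac2uE|T_u-T|,\qquad\sup_x|\Psi_\theta^*(x)-\Psi_\theta(x)|\le\omega_\theta+\frac2uE|T^*-T| .
\end{equation}

(c) Fix $b<1/2$, and let $\nu$ be $F$ conditioned on $(0,b)^d$ minus $F$ conditioned on $(1-b,1)^d$. Then $B\lesssim b^{-d}$, and $\nu(t)=1$ for all $t\in[b,1-b]^d$. Let $\rho_t$ be the sum of $\sup_x|\Psi_t^*-\Psi_t|$ and the largest jump of $\Psi_t$. The couplings do not depend on $t$, so we may integrate \eqref{eq:kol} and use \eqref{eq:marg} and \eqref{eq:cpl}. With probability tending to one,
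$$\int\rho_t\,dt\lesssim b+ub^{-d}+n^{-c}/u .$$
Let $n\to\infty$, then $u\to0$, then $b\to0$. Thus $\int\rho_t\,dt\to0$ in probability, and in mean because $\rho_t\le2$.

A $\beta$ quantile $x^*$ of $\Psi_t^*$ satisfies $\beta-\rho_t\le\Psi_t(x^*-)\le\Psi_t(x^*)\le\beta+\rho_t$. By \eqref{eq:pit}, for any $r>0$, both $P(T\le x^*)$ and $P(T<x^*)$ are within $r+P(\rho_t>r)$ of $\beta$. Integration over $t$ gives the statement on coverage.

(d) The fundamental theorem of calculus in each coordinate gives
$$\chi(x)=\sum_I(-1)^{|I|}\int_{(0,1)^I}\mathbf 1_{x_I\le t_I}\,\partial_I\chi(t_I,1)\,dt_I .$$
So $|\theta(\phi)|\lesssim\|\phi\|$ for $\phi$ of total mass zero, by \eqref{eq:marg}. By (A3), $\mathrm{Var}_F\chi>0$. Take $d\nu=(\chi-\theta(F))\,dF/\mathrm{Var}_F\chi$ in \eqref{eq:kol}, use \eqref{eq:cpl}, and let $n\to\infty$ and then $u\to0$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:pilot} and~\ref{prop:mix}}
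\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
On each small cube, write polynomials in coordinates rescaled to the unit cube. The design density is bounded above and below. By Bernstein's inequality and a union bound, with probability tending to one, every cube contains at most $Cn/m^{|I|}$ design points and every Gram matrix has smallest eigenvalue at least $n/(Cm^{|I|})$.

The Taylor polynomial of $F_I$ has error $O(m^{-s})$ on the cube. Apply Hoeffding's inequality given the design, and another union bound. With probability tending to one, all fitted coefficients differ from the Taylor coefficients by $O\{m^{-s}+(m^d\log n/n)^{1/2}\}=O(m^{-s})$.

The operator $\partial_J$ multiplies these errors by at most $Cm^d$, and the same derivative of the Taylor remainder is $O(m^{d-s})$. So each $f_J$ is estimated uniformly to within $O(m^{d-s})$. The densities that do not vanish are bounded away from zero. After normalization, therefore,
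$$|d\check F_n/dF-1|\lesssim(\log n/n)^{(s-d)/(2s+d)} .$$
Finally, $(s-d)/(2s+d)>\kappa/(2\kappa+1)$ exactly when $s>(3\kappa+1)d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Normal mixtures over a fixed compact interval have Hellinger bracketing entropy $O(\log^2(e/u))$ (Ghosal and van der Vaart, 2001, Theorem 3.1). Proposition~\ref{prop:design}, with a trivial design, gives $D\lesssim\log^2n$.

Let $e_k$ be the orthonormal Legendre polynomials. The Hermite polynomials satisfy $E\{\mathrm{He}_j(Y)\mid X\}=X^j$ and
$$E\{\mathrm{He}_j(Y)^2\mid X\}=\sum_l\binom jl^2l!\,X^{2(j-l)}\le4^jj! .$$
Replace each power $x^j$ in $e_k$ by the sample mean of $\mathrm{He}_j(Y)$. This gives an unbiased estimator $\hat c_k$ of $c_k=\int e_k\,dF$. Put $m=\lfloor\log n/(2\log\log n)\rfloor$ and $\check f=\sum_{k\le m}\hat c_ke_k$. This function integrates to one. Use it as the pilot density if it is nonnegative, and use the uniform density otherwise.

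The absolute values of the coefficients of $e_k$ sum to at most $C^{k+1}$. Since $m!\le\sqrt n$,
$$E\Big\|\sum_{k\le m}(\hat c_k-c_k)e_k\Big\|_\infty\le C^m\sqrt{m!/n}\le n^{-1/4+o(1)} .$$
The Legendre projection of degree $m$ has norm at most $m+1$ on $C([-1,1])$, by the Cauchy--Schwarz inequality and the bound $e_k^2\le k+1/2$. By Jackson's theorem its error on a $C^4$ function is $O(m^{-3})$. So we may take $\eps_n=Cm^{-3}$, and then $\gamma\lesssim(\log\log n)^4/\log n\to0$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Banerjee, M. and Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. {\it Ann. Statist.} 29.
\item Beran, R. (1997). Diagnosing bootstrap success. {\it Ann. Inst. Statist. Math.} 49.
\item Birg\'e, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. {\it Probab. Theory Related Fields} 97.
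\item Cattaneo, M. D., Jansson, M. and Nagasawa, K. (2023). Bootstrap-assisted inference for generalized Grenander-type estimators. arXiv:2303.13598.
\item Chatterjee, S. (2014). A new perspective on least squares under convex constraint. {\it Ann. Statist.} 42.
\item Cui, Y., Hannig, J. and Kosorok, M. R. (2024). A unified nonparametric fiducial approach to interval-censored data. {\it J. Amer. Statist. Assoc.} 119.
\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. {\it Ann. Probab.} 20.
\item Gao, F. (2013). Bracketing entropy of high dimensional distributions. In {\it High Dimensional Probability VI}. Birkh\"auser.
\item Gao, F. and Wellner, J. A. (2013). Global rates of convergence of the MLE for multivariate interval censoring. {\it Electron. J. Stat.} 7.
\item Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\it Ann. Statist.} 29.
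\item Groeneboom, P. (1996). Lectures on inverse problems. In {\it Lecture Notes in Math.} 1648. Springer.
\item Groeneboom, P. (2013). The bivariate current status model. {\it Electron. J. Stat.} 7.
\item Groeneboom, P. (2025). Nonparametric least squares estimators for interval censoring. arXiv:2511.01103.
\item Groeneboom, P. and Wellner, J. A. (1992). {\it Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser.
\item Kim, S., Fay, M. P. and Proschan, M. A. (2021). Valid and approximately valid confidence intervals for current status data. {\it J. R. Stat. Soc. B} 83.
\item Kosorok, M. R. (2008). Bootstrapping the Grenander estimator. arXiv:0805.2470.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. {\it Proc. COLT}.
\item Massart, P. (2007). {\it Concentration Inequalities and Model Selection}. Springer.
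\item Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. {\it J. Mach. Learn. Res.} 4.
\item Sen, B. and Banerjee, M. (2007). A pseudolikelihood method for analyzing interval censored data. {\it Biometrika} 94.
\item Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. {\it Ann. Statist.} 38.
\item Sen, B. and Xu, G. (2013). Model based bootstrap methods for interval censored data. arXiv:1312.6341.
\item Tran, L., Ye, T., Ding, P. and Han, F. (2026). Generative modeling for the bootstrap. arXiv:2602.17052.
\item van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. {\it Ann. Statist.} 21.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\end{list}}
\end{document}
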